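# Power-law permanence times in up and down states: exact laws for weakly noisy bistable networks with slow stochastic synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Mejias, Kappen and Torres argued that noisy synaptic depression gives cortical up states a duration density $T^{-3/2}$. Their derivation omits noise-activated switching and the feedback of activity on the synapses. We keep both and determine the distribution in the limit of weak neuronal noise. We assume that the network is bistable, that depression opposes the favoured state, and that synaptic recovery is exponentially slower than switching.

The results cover their rate model, with reflected rate and saturating efficacy, and finite binary networks with arbitrary weights that satisfy explicit bistability conditions. The rescaled permanence time converges to an explicit law whose density has tail $T^{-2-\alpha}$. The parameter $\alpha\ge0$ is proportional to the ratio of neuronal to synaptic noise, which is assumed bounded. At the time scale of synaptic diffusion the tail follows a universal one-parameter law, which passes from this kind of power law to $T^{-3/2}e^{-\alpha^2T/4}$. We also prove power-law tails, with explicit exponents, for a large fully connected network with slow quantal synapses and no added noise.

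## Author Summary

A bistable network with fixed synapses and weak noise stays in each state for an exponentially distributed time. Cortical up states are much more irregular. We prove that sufficiently slow, noisy synaptic depression turns the exponential law into a power law. Depression pushes the synaptic strength toward the value at which both states are equally stable. Deviations from this value are exponentially rare, but they prolong a state exponentially, and the two effects combine into a power law. No tuning to a critical point is needed.

## Introduction

Cortical networks alternate between states of high (up) and low (down) activity, and the durations of up states vary over several orders of magnitude. A similar irregularity occurs in sleep, where wake episodes follow a power law and sleep episodes an exponential law [2]. Mejias, Kappen and Torres [1] attributed the irregularity of up states to noisy depressing synapses. They replaced the firing rate by a constant in the synaptic equation and identified up states with excursions of the resulting Ornstein–Uhlenbeck process. This gives the exponent $3/2$.

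Their work raises three questions. What is the distribution in the coupled system? How much of it depends on the network? Is the intrinsic randomness of synapses enough to produce it?

Several ingredients of an answer are known. Tu and Grinstein [3] obtained approximate power laws from a two-state model with autonomously fluctuating barriers; see also [4]. In Bouchaud's trap model [5], exponentially distributed barriers and the Arrhenius law give an exact power law, and this argument has been applied to heterogeneous neural circuits [6]. In those works the statistics of the barriers are an input. Slow feedback can also drive a bistable system to phase coexistence [7, 9], and exponentially slow variables are central to self-induced stochastic resonance [8]. Rigorous work on spiking networks gives exponential exit times for static synapses [10] and stability criteria for the mean-field limit with depression [11]. Finite-size switching with depression has been studied through mesoscopic approximations [12]. We know of no earlier limit theorem giving power-law permanence times in a network coupled to its own synapses.

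Here we answer the three questions for bistable networks with weak neuronal noise and exponentially slow synapses. Theorem 1 gives the limit law of a typical permanence time. Theorem 2 gives its tail on longer scales, up to and including the scale of synaptic diffusion. Theorem 3 treats a microscopic network with quantal synapses.

The proofs use perturbed test functions [13]. The errors must be controlled relative to the local density of the synaptic variable, which can be exponentially small. The integral in Theorem 2 is familiar from exponential functionals of Brownian motion [14] and from the open KPZ equation [15]. What is new is that it governs permanence times.

## Methods

The network state $Y$ has activity $a(Y)\in[0,1]$. As in [1], the depressing synapses share one resource variable,

$$dX=\frac{g(Y,X)}{\tau}\,dt+\sqrt{\frac{2\Theta}{\tau}}\,dW,\qquad g(y,x)=1-x-Ux\,a(y),\tag{1}$$

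with $U>0$. The network feels $x$ through an efficacy $\hat x$. This is a smooth nondecreasing function of $x$ that equals $x$ on $[0,1]$ and is constant on each side of a bounded interval $I\supset[-1,2]$. Put $S(z)=(1+\tanh z)/2$. We consider two kinds of network, each with noise level $\varepsilon$.

*Rate model.* Here $Y\in[0,1]$ is reflected at the endpoints, $a(y)=y$, and

$$dY=f(Y,X)\,dt+\sqrt{2\varepsilon}\,dW',\qquad f(y,x)=-y+S(J\hat xy-\theta),\tag{2}$$

with $J>0$, $\theta>1$ and $W'$ independent of $W$. Apart from the reflection and the saturation, this is the model of [1]. In its notation, $Y=\nu/\nu_m$, $\varepsilon=\delta^2/2\nu_m^2$, $\Theta=D^2/2\tau_r$ and $U=u\tau_r\nu_m$, and our $J$ is its $J\nu_m$. Let $y_-<y_+$ be the rates at the two folds of the curve $f=0$.

*Binary networks.* Here $Y\in\{0,1\}^N$ with $N$ fixed. Each neuron $i$ is updated at rate one, and is set to $1$ with probability $S(I_i/\varepsilon)$, where

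$$I_i=\sum_j(\hat xJ_{ij}+W_{ij})Y_j-\theta_i .$$

The weights and thresholds are arbitrary real numbers, so inhibition and asymmetric coupling are allowed. Two configurations $y_+$ and $y_-$ mark the two states.

In both cases the *phase* is $+$ (up) or $-$ (down) according to which of $y_\pm$ was visited last. Its indicators are $1_\pm$. The process $(Y,X)$ is irreducible and nondegenerate, with Lyapunov function $x^2$, so it has a unique stationary law. We write $\mathbb E$ for stationary expectation.

Let $\Pi(dx)$ be the stationary rate at which up states begin with $X\in dx$. The permanence time $T_+$ has the law

$$\mathbb P(T_+>t)=\frac1{\Pi(\mathbb R)}\int\Pi(dx)\,P_{y_+,x}(y_-\text{ is not hit by time }t).\tag{3}$$

By the ergodic theorem, this is the long-run fraction of up states longer than $t$. The time $T_-$ is defined symmetrically.

We let $\varepsilon\to0$, with $\tau$ and $\Theta$ depending on $\varepsilon$ and all other parameters fixed. Throughout,

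$$\Theta\le1,\qquad \varepsilon/\Theta\to n\in[0,\infty).$$

The positive constants $c,C$ do not depend on $\varepsilon$ and may change from line to line.

### *A. The potential function and the frozen lifetimes*

Freeze $X=x$. Let $\mathcal A$ be the generator of $Y$, $\pi_x$ its invariant law, and $\sigma_z$ the hitting time of $z$. Define

$$m_\pm(y)=E_y\sigma_{y_\mp},\qquad \ell(y)=E_y[\sigma_{y_+}\wedge\sigma_{y_-}],\qquad q(y)=P_y(\sigma_{y_-}<\sigma_{y_+}).$$

The mean lifetimes of the phases are $L_\pm=m_\pm(y_\pm)$. With $\Lambda=L_++L_-$, the fractions of time spent in them are $\pi_\pm=L_\pm/\Lambda$. Let $a^\varepsilon_\pm(x)$ be the time-averaged activity in each phase. The mean synaptic drift is then

$$G(x)=\pi_xg=1-x-Ux(\pi_+a_+^\varepsilon+\pi_-a_-^\varepsilon).$$

Let $\bar\ell=\sup\ell$, and let $M_\pm$ be the supremum of $m_\pm$ over the states that can occur in phase $\pm$. Put $\kappa=\sup_y\int\pi_x(dz)E_y\sigma_z$.

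The strong Markov property gives

$$m_+=\ell+(1-q)L_+,\qquad m_-=\ell+qL_-.\tag{4}$$

We shall also use

$$E_{y_+}\int_0^{\sigma_{y_-}}q(Y_s)\,ds\le2\sqrt{\bar\ell L_+}.\tag{5}$$

The left side is the expected measure of the times $s<\sigma_{y_-}$ after which $y_-$ is hit before $y_+$. For any $u>0$, such a time either lies within $u$ of $\sigma_{y_-}$ or is followed by an interval of length $u$ with no visit to $y_\pm$. Markov's inequality gives the bound $u+L_+\bar\ell/u$, and we optimize over $u$.

*The rate model.* The drift $f(y,x)$ has the sign of $\hat x-\xi(y)$, where $\xi(y)=(\theta+S^{-1}(y))/(Jy)$. The derivative $\xi'$ has the sign of $y(S^{-1})'(y)-S^{-1}(y)-\theta$. This expression decreases from $+\infty$ to $1-\theta<0$ at $y=1/2$, and then increases to $+\infty$. Thus $\xi$ decreases exactly on $(y_-,y_+)$.

Let $F(y)=\int_0^yf(z,x)\,dz$, which is minus the potential. It has a local maximum $r_+(x)>y_+$ when $\hat x>\xi(y_+)$, a local maximum $r_-(x)<y_-$ when $\hat x<\xi(y_-)$, and no others. On $[y_-,y_+]$ it decreases up to a point $r_s(x)$, possibly an endpoint, and then increases.

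The density of $\pi_x$ is proportional to $e^{F/\varepsilon}$, and

$$m_+(y)=\frac1\varepsilon\int_{y_-}^ydr\int_r^1dz\;e^{(F(z)-F(r))/\varepsilon},\tag{6}$$

with a symmetric formula for $m_-$. Since $|F'|\le1$, we get $\varepsilon\log L_\pm\to V_\pm$ and $\varepsilon\log M_\pm\to V_\pm$ uniformly in $x$. Here $V_\pm=F(r_\pm)-F(r_s)$ if $r_\pm$ exists, and $V_\pm=0$ otherwise.

When $r_+$ exists, the integrand for $L_+$ concentrates at its unique maximum $(r,z)=(r_s,r_+)$. The same holds for $L_-$. Hence, locally uniformly on the part of $(0,1)$ where $r_\pm$ exists,

$$a_\pm^\varepsilon\to r_\pm,\qquad \varepsilon\,\partial_x\log L_\pm\to V_\pm'=\int_{r_s}^{r_\pm}\partial_xf\,dy,\qquad V_+'>0>V_-'.\tag{7}$$

*Binary networks.* We use the Markov chain tree formulas [16, 17]. For a finite irreducible chain, they express invariant probabilities, hitting probabilities and Green functions of the killed chain as ratios of polynomials in the jump rates. The coefficients are nonnegative and depend only on the transition graph.

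Each rate has the form $S(b/\varepsilon)$, with $b$ affine in $\hat x$. It lies within a factor $2$ of $e^{2\min(b,0)/\varepsilon}$. Hence $L_\pm\asymp e^{V_\pm/\varepsilon}$ and $\bar\ell\asymp e^{V_0/\varepsilon}$ uniformly in $x$, where $V_\pm,V_0$ are continuous and piecewise affine in $\hat x$.

Remove from $(0,1)$ the finitely many points where some $b$ changes sign or two distinct exponents of monomials cross. Locally on the remaining set, each polynomial equals $(C+o(1))e^{\text{affine}/\varepsilon}$, and $\varepsilon$ times its logarithmic derivative converges. So $a_\pm^\varepsilon$ and $\varepsilon\partial_x\log L_\pm$ converge locally uniformly there.

*The conditions.* Call $x_0\in(0,1)$ *regular* for phase $\pm$ if $a_\pm^\varepsilon$ and $\varepsilon\partial_x\log L_\pm$ converge uniformly near $x_0$. Their limits are $a_\pm$ and $V_\pm'$, and we put $g_\pm(x)=1-x-Uxa_\pm(x)$. Say that $V$ *crosses upward* at $x_0$ if $V'(x_0)>0$ and $V(x)-V(x_0)$ has the sign of $x-x_0$ for all $x$. We assume the following.

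- **(C1) Coexistence.** There is a point $x_*$, regular for both phases, with $V_+(x_*)=V_-(x_*)=:V_*$. The function $V_+$ crosses upward there. Moreover $V_-\ge V_*$ to the left of $x_*$, and $V_-\le V_*$ to the right. If $n=0$, we also require that $-V_-$ crosses upward at $x_*$.
- **(C2) No third state.** For binary networks, $\sup V_0<V_*$.
- **(C3) Negative feedback.** At regular points, $g_+<0$ on $[x_*,1)$ and $g_->0$ on $(0,x_*]$.
- **(C4) Slow recovery.** $\liminf\varepsilon\log\tau>V_*$.

In the rate model, let $x_*$ be the efficacy at which the two wells have equal depth. By (7), and because $r_\pm$ increase with $x$, conditions (C1)–(C3) reduce to the open condition

$$r_-(x_*)<r_0<r_+(x_*),\qquad r_0:=\frac{1-x_*}{Ux_*}.\tag{8}$$

Every point of $[x_*,1)$ is then regular for the up phase, and $V_+$ crosses upward there.

For a function $u$ of $x$, and possibly of other variables, put

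$$|u|_*=|u|+\varepsilon|\partial_xu|+\varepsilon^2|\partial_x^2u|.$$

Call $u\ge0$ *tame* if $|u|_*\le Cu$. Sums, products, quotients and integrals of uniformly tame functions are tame.

**Lemma 1.** *The density of $\pi_x$, the function $q$, the mean hitting times, and the Green kernels killed at one or both of $y_\pm$ are tame. Uniformly in $x$,*

$$\bar\ell\le e^{-c/\varepsilon}\Lambda,\qquad \varepsilon\log M_\pm\le\max(V_\pm,V_*-c)+o(1),\qquad \varepsilon\log\kappa\le V_*+o(1).$$

*In particular, $M_\pm\le2\Lambda$ and $\min(M_+,M_-)\le e^{(V_*+o(1))/\varepsilon}$.*

*Proof.* By (C1), $\min(V_+,V_-)\le V_*\le\max(V_+,V_-)$ everywhere. The last sentence of the lemma therefore follows from the displayed bounds and (4).

In a binary network the rates are tame, because $|S'|+|S''|\le CS$. The tree formulas transfer this to the listed quantities. The first two bounds follow from (C2) and (4). For the third, both $\pi_x(z)E_y\sigma_z$ and

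$$-E_y\int_0^{\sigma_{y_\pm}}\big(1_{\{z\}}(Y_s)-\pi_x(z)\big)ds$$

solve $\mathcal Au=1_{\{z\}}-\pi_x(z)$, so they differ by a constant. The first vanishes at $y=z$, and the second is bounded by $M_\mp$. Hence $\kappa\le2^{N+1}\min(M_+,M_-)$.

In the rate model, all the listed quantities are built from integrals of the tame functions $e^{\pm F/\varepsilon}$. The bound on $M_\pm$ was shown above. Put $\mathsf s(b,b')=\int_b^{b'}e^{-F/\varepsilon}$. The Green kernel on $(y_-,y_+)$ is

$$\frac{e^{F(z)/\varepsilon}}{\varepsilon}\,\frac{\mathsf s(y_-,y\wedge z)\,\mathsf s(y\vee z,y_+)}{\mathsf s(y_-,y_+)}\le\frac{e^{F(z)/\varepsilon}}\varepsilon\min\{\mathsf s(y_-,z),\mathsf s(z,y_+)\}\le\frac1\varepsilon ,$$

because $F\ge F(z)$ on one side of $z$ in this interval.

Outside the interval, the analogue of (6) bounds $\ell$ by $\varepsilon^{-1}e^{(F(r_\pm)-F(y_\pm))/\varepsilon}$, or by $\varepsilon^{-1}$ if $r_\pm$ does not exist. These exponents are continuous in $\hat x$ and strictly below $\max(V_+,V_-)$. Compactness gives the first bound. Finally,

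$$\kappa=\frac1\varepsilon\int_0^1\frac{\pi_x[0,r]\,\pi_x[r,1]}{\pi_x(r)}\,dr\le\frac1\varepsilon e^{\min(V_+,V_-)/\varepsilon},$$

as one sees by keeping only the smaller factor in the numerator. ∎

### *B. Distribution of the synaptic resources*

Now let $X$ move. Put $t_0=\tau\varepsilon^2/\Theta$. By (C4), $t_0\ge e^{(V_*+c)/\varepsilon}$. The generator of $X$ is

$$\mathcal L=\frac1{t_0}\Big(\varepsilon^2\partial_x^2+\frac\varepsilon\Theta\,g\,\varepsilon\partial_x\Big).$$

Our global test functions are $C^2$ in $x$ and constant in $x$ on each side of $I$. They therefore satisfy $|\mathcal Lu|\le C|u|_*/t_0$.

A test function $u$ may depend on the phase. Suppose it jumps by $\psi(X)$ when an up state begins and does not jump when one ends. Then Itô's formula and stationarity give

$$\mathbb E[\mathcal Au+\mathcal Lu]+\Pi(\psi)=0.\tag{9}$$

In the rate model, every function used below has zero $y$-derivative at the reflecting endpoints.

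**Lemma 2.** *Let $k$ be $a$, $q$ or $1_-$, and let $\bar k(x)$ be its stationary mean in the frozen network. Then*

$$\big|\mathbb E[\psi(X)(k-\bar k(X))]\big|\le e^{-c/\varepsilon}\,\mathbb E|\psi|_* .$$

*Proof.* For $k=a$ or $q$, take $\chi(y,x)=\int\pi_x(dz)\,k(z)\,E_y\sigma_z$. It solves $\mathcal A\chi=k-\bar k$. For binary networks this follows from the equation in the proof of Lemma 1. For the rate model it follows from $\varepsilon\pi_x(y)\,\partial_y\chi=\int_0^y(k-\bar k)\,d\pi_x$. By tameness, $|\chi|_*\le C\kappa$.

For $k=1_-$, take $\chi=\pi_-(m_+-L_+)$ in the up phase and $\chi=-\pi_+m_-$ in the down phase. This function solves the same equation and does not jump at either switch. Also

$$|\chi|_*\le C(\pi_-M_++\pi_+M_-)\le C\min(M_+,M_-).$$

Apply (9) to $\psi\chi$, which has no jump term, and use Lemma 1 and (C4). ∎

**Lemma 3.** *The variable $X$ has a positive density $p$, and $|(\log p)'|\le C/\varepsilon$ on $I$. Uniformly for $x,x'\in[0,1]$,*

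$$\frac{p(x)}{p(x')}=(1+o(1))\exp\Big(\frac1\Theta\int_{x'}^xG\Big).\tag{10}$$

*Let $\Phi(x)=\big|\int_{x_*}^xg_\pm\big|$, where $\pm$ is the sign of $x-x_*$. Uniformly on $[0,1]$, both $p(x)$ and the probability that $X$ lies beyond $x$, as seen from $x_*$, equal $e^{-(n\Phi(x)+o(1))/\varepsilon}$.*

*Proof.* Put $\tilde g(x)=\mathbb E[g\mid X=x]$. We have $\mathbb E\mathcal L\psi=0$ whenever $\psi'$ is smooth with compact support. So the law of $X$ solves $\Theta p'=\tilde gp$ in the sense of distributions. This gives the first assertion.

Let $\Delta\subset[0,1]$ be an interval of length at most $\varepsilon$. Let $\psi$ be the mollification of $1_\Delta/p$ at scale $\varepsilon\eta$, with $\eta<1$. By the first assertion,

$$\int|\psi p-1_\Delta|\le C\varepsilon\eta,\qquad \int|\psi|_*\,p\le C\varepsilon\eta^{-2}.$$

Lemma 2, applied to $k=a$ and the function $x\psi$, gives

$$\Big|\int_\Delta(\tilde g-G)\Big|\le C\varepsilon\big(\eta+e^{-c/\varepsilon}\eta^{-2}\big).$$

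Choose $\eta=e^{-c/3\varepsilon}$ and sum over $O(1/\varepsilon)$ intervals. Since $\Theta\ge\varepsilon/C$, this proves (10).

By (C1), $G$ converges boundedly and almost everywhere to $g_+$ on $(x_*,1)$ and to $g_-$ on $(0,x_*)$. By (C3), $\Phi$ increases strictly away from $x_*$. For $x>1$ we have $g\le1-x$, so $p(x)\le p(1)e^{-(x-1)^2/2\Theta}$. Likewise $p(x)\le p(0)e^{-x^2/2\Theta}$ for $x<0$. The last assertion follows from these facts, (10) and $\int p=1$. ∎

### *C. Onset and duration of an up state*

**Lemma 4.** *For every test function $\psi(x)$,*

$$\big|\Pi(\psi)-\mathbb E[\psi/\Lambda]\big|\le\frac C{t_0}\,\mathbb E\big[|\psi|_*\,(q+1_-+e^{-c/\varepsilon})\big].$$

*Proof.* Let $w=(m_++L_-)/\Lambda$ in the up phase and $w=m_-/\Lambda$ in the down phase. Then $\mathcal Aw=-1/\Lambda$. The function $w$ jumps from $0$ to $1$ when an up state begins, and does not jump when it ends. By (9) and $\mathbb E\mathcal L\psi=0$,

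$$\Pi(\psi)-\mathbb E[\psi/\Lambda]=-\mathbb E\,\mathcal L\big(\psi(w-1)\big).$$

In the down phase $|w-1|_*\le C$. In the up phase (4) gives $w-1=(\ell-qL_+)/\Lambda$, so $|w-1|_*\le C(q+e^{-c/\varepsilon})$. ∎

**Lemma 5.** *Let $x_\varepsilon\to x_0\ge x_*$, with $x_0$ regular for the up phase. Put $t=L_+(x_\varepsilon)$, and suppose $t/t_0\to\rho_0<\infty$. Let $T$ be the duration of an up state started at $(y_+,x_\varepsilon+\varepsilon h)$. Then, for every $s>0$ and locally uniformly in $h$,*

$$P(T>st)\to P_h(\zeta>s).$$

*Here $\zeta$ is the lifetime of the process with generator $\mathcal G=\rho_0(\partial_h^2+ng_+(x_0)\partial_h)$, killed at rate $e^{-V_+'(x_0)h}$.*

*Proof.* Let $H=(X-x_\varepsilon)/\varepsilon$, and let $\sigma$ be the first time that $|H|=B$, with $B$ large and fixed. Until then, $L_+(X)/t=e^{V_+'(x_0)H}+o(1)$, and $\bar\ell/t=o(1)$ by Lemma 1. Fix $\lambda>0$ and write

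$$\langle u\rangle=E\int_0^{(T\wedge\sigma)/t}e^{-\lambda s}\,u(Y_{st},X_{st})\,ds.$$

We first average within the up state. Let $k$ be $a$ or $q$, and let $k_+(x)$ be its time average over a frozen up state. The function

$$\chi(y,x)=E_y\int_0^{\sigma_{y_-}}(k-k_+)\,ds$$

satisfies $\mathcal A\chi=k_+-k$ and vanishes at both $y_\pm$. The integral may therefore be stopped at $\sigma_{y_+}\wedge\sigma_{y_-}$, and so $|\chi|_*\le C\bar\ell$. For smooth $b$, Itô's formula applied to $e^{-\lambda s}b(H)\chi/t$ gives $\langle b(H)(k-k_+)\rangle\to0$. With (5), this also yields $\langle q\rangle\to0$.

Now put $R(h)=E_h\int_0^\zeta e^{-\lambda s}ds$. This function is smooth, is at most $1/\lambda$, and solves

$$\big(\lambda+e^{-V_+'(x_0)h}-\mathcal G\big)R=1.$$

Let $\varphi=m_+/L_+$. Then $\varphi(y_+)=1$, $\varphi(y_-)=0$ and $\mathcal A\varphi=-1/L_+$. By (4), $|\varphi-1|_*\le Cq+o(1)$. Hence, for $|H|\le B$,

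$$(\lambda-t\mathcal A-t\mathcal L)\big(R(H)\varphi\big)=1+\rho_0nUx_0R'(H)\,(a-a_+^\varepsilon)+O(q)+o(1).$$

Itô's formula and the averaging step give

$$\Big|R(h)-E\int_0^{T/t}e^{-\lambda s}ds\Big|\le\frac2\lambda\,Ee^{-\lambda\sigma/t}+o(1).$$

In time units of $t$, the drift and diffusion coefficient of $H$ before $\sigma$ are bounded independently of $B$. So the right side vanishes as $\varepsilon\to0$ and then $B\to\infty$, locally uniformly in $h$. Thus the Laplace transforms of the survival functions converge. The limit $P_h(\zeta>s)$ is continuous in $(h,s)$, and the lemma follows. ∎

With the phases exchanged, the same proofs give Lemma 4 for the onsets of down states, and Lemma 5 for down states at $x_0=x_*$.

## Results

Near $x_*$ the ratio $L_+/L_-$ is increasing, and it equals $1$ at a point $x_*^\varepsilon\to x_*$. The common lifetime

$$t_*=L_\pm(x_*^\varepsilon)=e^{(V_*+o(1))/\varepsilon}$$

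is the scale of a typical permanence time.

**Theorem 1.** *Consider the rate model or a binary network under (C1)–(C4). Put*

$$v_\pm=|V_\pm'(x_*)|,\qquad v=v_++v_-,\qquad \beta_\pm=v_\pm+n|g_\pm(x_*)|.$$

*Let $\mathcal E$ be a standard exponential variable, and let $\Gamma_\pm$ be standard gamma variables with shapes $\beta_\pm/v$, all independent. Then, in distribution,*

$$\frac{T_\pm}{t_*}\longrightarrow\mathcal E\Big(\frac{\Gamma_\mp}{\Gamma_\pm}\Big)^{v_\pm/v}.$$

*As $s\to\infty$, the limiting density for up states is asymptotic to a positive multiple of $s^{-\gamma}$, where*

$$\gamma=2+\frac{n\,|g_+(x_*)|}{V_+'(x_*)}.\tag{11}$$

*The analogous statement holds for down states if $v_->0$. If $v_-=0$, their limit law is exponential.*

*Proof.* Conditions (C1) and (C3) give $\beta_\pm>0$. Put $h=(x-x_*^\varepsilon)/\varepsilon$. Locally uniformly in $h$, we have $L_\pm/t_*\to e^{\pm v_\pm h}$ and $\pi_+\to e^{vh}/(1+e^{vh})$.

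By (10), $p/\Lambda$ is a constant times $(1+o(1))\Lambda^{-1}\exp(\Theta^{-1}\int G)$. The logarithmic derivative of the last function with respect to $h$ is

$$\frac\varepsilon\Theta G-\varepsilon\,\partial_x\log\Lambda=\pi_-\beta_--\pi_+\beta_++\text{error}.\tag{12}$$

The error tends to zero as $\varepsilon\to0$ and $x\to x_*$. Hence $p/\Lambda$, normalized at $h=0$, converges locally uniformly to a multiple of

$$\varrho(h)=e^{\beta_-h}\big(1+e^{vh}\big)^{-(\beta_++\beta_-)/v}.$$

For small fixed $\eta$, (12) also bounds the normalized function by $Ce^{-c|h|}$ on $|x-x_*|\le\eta$. By Lemma 3, this region contributes $e^{-(V_*+o(1))/\varepsilon}$ to $\mathbb E[1/\Lambda]$.

The remaining region contributes at most $e^{-(V_*+c)/\varepsilon}$. On the right this holds because $V_+\ge V_*+c$. On the left, if $n=0$, we have $V_-\ge V_*+c$. If $n>0$, we have $V_-\ge V_*$ there, and Lemma 3 bounds the probability of the region by $e^{-c/\varepsilon}$.

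Apply Lemma 4 to $\psi=1$ and to smooth compactly supported functions of $h$. The error $O(1/t_0)$ is negligible by (C4). Thus the value of $h$ at the onset of an up state converges to the law with density proportional to $\varrho$. The same holds at the onset of a down state. Under this law, $e^{vh}$ has the beta-prime distribution of $\Gamma_-/\Gamma_+$.

Lemma 5 with $\rho_0=0$ shows that, given $h$, the time $T_\pm/t_*$ converges to $\mathcal Ee^{\pm v_\pm h}$. By (3), this proves the limit law.

The limiting density for up states is proportional to

$$\int\varrho(h)\,e^{-v_+h}\exp(-se^{-v_+h})\,dh.$$

We have $\varrho(h)\le e^{-\beta_+h}$, with asymptotic equality as $h\to\infty$. Substituting $z=se^{-v_+h}$ and using dominated convergence gives the exponent $1+\beta_+/v_+$, which is (11). Down states are treated in the same way. ∎

For example, take two binary neurons with $I_1=\hat xJY_2-\theta$ and $I_2=\hat xJY_1-\theta$, where $J>2\theta>0$. Let $a$ be the fraction of active neurons, $y_+=(1,1)$ and $y_-=(0,0)$. Then

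$$V_+=2(J\hat x-\theta)^+,\qquad V_-=2\theta+2(\theta-J\hat x)^+,\qquad V_0=0,\qquad x_*=2\theta/J.$$

Conditions (C1)–(C3) hold if $n>0$ and $U>(1-x_*)/x_*$. Since $v_-=0$, the limit has power-law up states and exactly exponential down states. This is the asymmetry discussed in [1, 2].

We next follow the tail to times much longer than $t_*$, where the synapses may move appreciably during one up state. For $\alpha\ge0$ define

$$f_\alpha(s)=\frac1{\pi^2}\int_0^\infty k\sinh(2\pi k)\,\Big|\Gamma\Big(1+\frac\alpha2+ik\Big)\Big|^4e^{-(k^2+\alpha^2/4)s}\,dk,\qquad \Psi_\alpha(s)=\int_s^\infty f_\alpha.\tag{13}$$

**Theorem 2.** *Consider the rate model or a binary network under (C1)–(C4). Let $x_0\in[x_*,1)$ be regular for the up phase, with $V_+$ crossing upward there. Put*

$$v_0=V_+'(x_0),\qquad \alpha=\frac{n|g_+(x_0)|}{v_0},\qquad t_c=\frac{\tau\varepsilon^2}{\Theta v_0^2}.$$

*Let $t=t(\varepsilon)$ satisfy $t/t_*\to\infty$, $\varepsilon\log t\to V_+(x_0)$ and $t/t_c\to\rho<\infty$. Then, for every $s>0$,*

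$$\frac{\mathbb P(T_+>st)}{\mathbb P(T_+>t)}\longrightarrow\begin{cases}s^{-1-\alpha},&\rho=0,\\[2pt] \Psi_\alpha(\rho s)/\Psi_\alpha(\rho),&\rho>0.\end{cases}$$

*Moreover,*

$$f_\alpha(s)\sim\Gamma(2+\alpha)\,s^{-2-\alpha}\quad(s\to0),\qquad f_\alpha(s)\sim\frac{\Gamma(1+\alpha/2)^4}{2\sqrt\pi}\,s^{-3/2}e^{-\alpha^2s/4}\quad(s\to\infty).\tag{14}$$

*Proof.* Choose $x_\varepsilon\to x_0$ with $L_+(x_\varepsilon)=t$. Put $H=v_0(X-x_\varepsilon)/\varepsilon$ and $\mu=\varepsilon p(x_\varepsilon)/v_0$. Let $\eta>0$ be small and fixed.

*Step 1: local density.* We claim that $\pi_-\to0$ uniformly for $x_\varepsilon-C\varepsilon\le x\le x_0+2\eta$. If $x_0>x_*$, this follows from (C1). If $x_0=x_*$, it follows because $t/t_*\to\infty$ forces $(x_\varepsilon-x_*^\varepsilon)/\varepsilon\to\infty$.

By (C3), $G<0$ on this range. By (10), the density of $H$ divided by $\mu$ converges locally uniformly to $e^{-\alpha h}$, and it is bounded for $x_\varepsilon\le x\le x_0+2\eta$. Also $\Lambda/t\to e^h$ locally uniformly.

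*Step 2: local onset rate.* Suppose $|\psi|_*\le C1_\Delta$, where $\Delta\subset[x_0-2\eta,\infty)$ is an interval or a half-line with endpoints in $[0,1]$. Let $\Delta'$ be its $\varepsilon$-neighbourhood. Then

$$\big|\Pi(\psi)-\mathbb E[\psi/\Lambda]\big|\le e^{-c/\varepsilon}\,\mathbb P(X\in\Delta')/t.\tag{15}$$

If $x_0=x_*$, this follows from Lemma 4, because $t/t_0$ is exponentially small. If $x_0>x_*$, then $\pi_-$ is exponentially small on $\Delta'$. So is $\bar q$, since (5) gives $\bar q\le\pi_-+2\sqrt{\bar\ell/\Lambda}$. Apply Lemma 2 to $q$ and $1_-$, with a smooth majorant of $1_\Delta$ supported in $\Delta'$. Lemma 4 and $t\le Ct_0$ then give (15).

Consequently, in the variable $H$, the measure $(t/\mu)\Pi$ converges vaguely to $e^{-(1+\alpha)h}dh$.

*Step 3: onsets at large $H$.* For $x_\varepsilon\le x\le x_0+2\eta$ we have $L_+\ge te^{H/2}$. For $x\ge x_0+\eta/4$ we have $L_+\ge te^{c/\varepsilon}$, and by Lemma 3 this region has probability at most $\mu e^{o(1/\varepsilon)}$. Apply (15) to a smooth majorant of the indicator of $\{H\ge B\}$. With Step 1, this gives

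$$\limsup_{\varepsilon\to0}\ (t/\mu)\,\Pi(H\ge B)\le Ce^{-B/2}.$$

*Step 4: onsets at very negative $H$.* Let $j_0\le j\le v_0\eta/\varepsilon$, with $j_0$ large and fixed. Lemma 3, the tameness of $\Lambda$ and (15) give

$$\Pi(-j-1\le H\le-j)\le Ce^{Cj}\mu/t.\tag{16}$$

Consider an up state that starts with $H\le-j$. Let $T$ be its duration, and let $\sigma$ be the first time that $H=-j/2$. To get there, $H$ must visit $-j$ and then leave $[-3j/2,-j/2]$. In this interval its coefficients are bounded in time units of $t$. Hence $P(\sigma\le st)\le Ce^{-cj^2}$.

On $\{H\le-j/2\}$ we have $M_+\le Cte^{-j/4}$. Indeed, for $x\ge x_0-2\eta$, Lemma 1 and (4) give $M_+\le2L_+\le2te^{H/2}$. For smaller $x$, the crossing property gives $V_+(x)\le V_+(x_0)-v_0\eta$, and we use the bound on $M_+$ in Lemma 1.

It follows that, on this set,

$$(\mathcal A+\mathcal L)m_+\le-1+CM_+/t_0\le-\tfrac12 .$$

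Thus $E[T\wedge\sigma]\le Cte^{-j/4}$ from every up-phase state in the set. Iterating Markov's inequality gives $P(T\wedge\sigma>st)\le2\exp(-ce^{j/4})$. Altogether,

$$P(T>st)\le Ce^{-cj^2}.$$

This is summable against (16). Onsets with $H\le-v_0\eta/\varepsilon$ contribute at most $C\,\Pi(\mathbb R)e^{-c/\varepsilon^2}$ to the integral in (3). This is $o(\mu/t)$, because $\Pi(\mathbb R)\le C$ by Lemma 4 and $\mu/t\ge e^{-C/\varepsilon}$.

*Step 5: the limit.* Steps 2–4, Lemma 5 and (3) give

$$\frac t\mu\,\Pi(\mathbb R)\,\mathbb P(T_+>st)\longrightarrow Q_\rho(s):=\int e^{-(1+\alpha)h}P_h(\zeta>s)\,dh.$$

Here $\zeta$ is the lifetime for the generator $\rho(\partial_h^2-\alpha\partial_h)$ with killing rate $e^{-h}$. Direct integration gives $Q_0(s)=\Gamma(1+\alpha)s^{-1-\alpha}$. For $\rho>0$, shifting $h$ by $\log\rho$ gives $Q_\rho(s)=\rho^{1+\alpha}Q_1(\rho s)$. It remains to show that $Q_1=\Psi_\alpha$.

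Take $\rho=1$, and let $P_s$ be the killed semigroup. Since $\alpha\ge0$, the time $\zeta$ is almost surely finite. Its density is $P_s(e^{-\,\cdot})(h)$. Conjugation by $e^{\alpha h/2}$ turns the killed generator into $-\mathcal H-\alpha^2/4$, where $\mathcal H=-\partial_h^2+e^{-h}$. Therefore

$$Q_1(s)=\int_s^\infty e^{-\alpha^2u/4}\,(\omega,e^{-u\mathcal H}\omega)\,du,\qquad \omega(h)=e^{-(1+\alpha/2)h},$$

where the pairing is with respect to Lebesgue measure.

The operator $\mathcal H$ has generalized eigenfunctions $K_{2ik}(2e^{-h/2})$, with eigenvalues $k^2$. Its spectral formula is the Kontorovich–Lebedev identity [14, 18]:

$$(\omega,e^{-u\mathcal H}\omega)=\frac4{\pi^2}\int_0^\infty e^{-k^2u}\,k\sinh(2\pi k)\,\Big|\int\omega(h)K_{2ik}(2e^{-h/2})\,dh\Big|^2dk.$$

We apply it first to the square-integrable function $\omega1_{\{|h|\le B\}}$ and then let $B\to\infty$. The left side converges monotonically. The right side converges by domination, since $|K_{2ik}|\le K_0$.

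The Mellin transform

$$\int_0^\infty z^{b-1}K_\nu(z)\,dz=2^{b-2}\,\Gamma\Big(\frac{b-\nu}2\Big)\Gamma\Big(\frac{b+\nu}2\Big),\qquad b>|\operatorname{Re}\nu|,$$

shows that the inner integral equals $\frac12|\Gamma(1+\alpha/2+ik)|^2$. Thus $Q_1=\Psi_\alpha$.

Finally, consider the factor multiplying the exponential in (13), including $1/\pi^2$. By Stirling's formula it is asymptotic to $2k^{3+2\alpha}$ as $k\to\infty$. It is asymptotic to $(2/\pi)\Gamma(1+\alpha/2)^4k^2$ as $k\to0$. Integrating these against $e^{-k^2s}$ gives (14). ∎

When synaptic noise dominates, so that $n=0$, the law has no shape parameter:

$$f_0(s)=2\int_0^\infty k^3\coth(\pi k)\,e^{-k^2s}\,dk.$$

It passes from $s^{-2}$ to the $s^{-3/2}$ law predicted in [1].

### Further analysis

So far the synaptic noise has been prescribed. We now let it arise from individual release and recovery events.

Take $N$ neurons $Y_i\in\{0,1\}$, each with a synaptic resource $z_i\in\{0,1\}$. Put $K=\sum z_i$ and $A=\sum z_iY_i$. Each neuron is updated at rate one, and is set to $1$ with probability $S_A:=S(JA/N-\theta)$. An available resource is depleted at rate $UY_i/\tau$, and a depleted one recovers at rate $1/\tau$.

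Let $J>0$, $\theta>1$ and $x_*=2\theta/J$. Let $r_-<1/2<r_+=1-r_-$ be the outer solutions of $r=S(\theta(2r-1))$, and put $r_0=(1-x_*)/(Ux_*)$. The phase is set by the last visit of $A$ to one of the levels

$$A_\pm=\lfloor Nu_\pm\rfloor,\qquad u_\pm=\big(\theta+S^{-1}(y_\pm)\big)/J,$$

where $y_\pm$ are the folds of the rate model. With $\operatorname{Ent}(r)=-r\log r-(1-r)\log(1-r)$, we now define

$$F(u,x)=x\operatorname{Ent}(u/x)+Ju^2-2\theta u,\qquad V_*=F(x_*r_+,x_*)-F(x_*/2,x_*).$$

**Theorem 3.** *Suppose that $r_-<r_0<r_+$ and $\liminf N^{-1}\log\tau>V_*$. There are times $t_*=e^{N(V_*+o(1))}$ and constants $c,C>0$ such that, for every $s\ge1$,*

$$c\,s^{-1-\alpha_\pm}\le\liminf_{N\to\infty}\mathbb P(T_\pm>st_*)\le\limsup_{N\to\infty}\mathbb P(T_\pm>st_*)\le C\,s^{-1-\alpha_\pm},$$

*where*

$$\alpha_+=\frac{\log(r_+/r_0)}{\log\big(1/(2r_-)\big)},\qquad \alpha_-=\frac{\log(r_0/r_-)}{\log(2r_+)}.$$

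*Proof.* *Step 1: frozen resources.* With $K=k$ frozen, $A$ is a birth–death chain. Its birth rate is $(k-A)S_A$ and its death rate is $A(1-S_A)$. Its invariant law is

$$\pi_k(A)\propto\binom kA\frac{e^{JA(A-1)/N-2\theta A}}{1-S_A}=e^{NF(A/N,\,k/N)+O(\log N)}.$$

The mean of $A$ under $\pi_k$ increases with $k$, because the ratio $\pi_{k+1}/\pi_k$ increases with $A$. For $k\ge A_+$,

$$L_+(k)=\sum_{j=A_-+1}^{A_+}\sum_{i=j}^k\frac{\pi_k(i)}{\pi_k(j)\,j(1-S_j)},\qquad L_-(k)=\sum_{j=A_-}^{A_+-1}\sum_{i=0}^j\frac{\pi_k(i)}{\pi_k(j)\,(k-j)S_j}.\tag{17}$$

The derivative $\partial_uF$ has the sign of $x-\xi(S(Ju-\theta))$. So $F(\cdot,x)$ has the shape described in part A, with $u_\pm$ in place of $y_\pm$. Define $V_\pm$ from it as before. Since $\partial_x\partial_uF>0$, the barrier $V_+$ increases and $V_-$ decreases, strictly where they are positive. Both equal $V_*$ at $x_*$, because

$$F(x_*r,x_*)=x_*\big[\operatorname{Ent}(r)-2\theta r(1-r)\big]$$

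is symmetric about $r=1/2$.

All nonzero jump rates lie between $c$ and $N$. The bounds of part A therefore hold with sums in place of integrals and $\varepsilon=1/N$, up to factors $e^{o(N)}$. In particular:

- $\kappa\le e^{N(V_*+o(1))}$ for all $k$.
- $L_\pm$ and $M_\pm$ both equal $e^{N(V_\pm(k/N)+o(1))}$, uniformly for $k\ge A_+$.
- If $k/N\to x_*$, then $\bar\ell/L_\pm\to0$, and the mean of $A/N$ in phase $\pm$ tends to $x_*r_\pm$.

Replacing $k$ by $k+1$ multiplies the terms of the two sums in (17) by

$$\frac{k+1-j}{k+1-i}\in[1,N+1]\qquad\text{and}\qquad\frac{k-j}{k+1-i}<1,$$

respectively. It also adds terms with $i=k+1$ to the first sum. So $L_+$ increases and $L_-$ decreases with $k$.

When $k/N\to x_*$, the sums concentrate exponentially near $j/k=1/2$ and $i/k=r_\pm$, and the added terms are negligible. Hence

$$\frac{L_\pm(k+1)}{L_\pm(k)}\to e^{\pm v_\pm},\qquad v_+=\log\frac1{2r_-},\quad v_-=\log(2r_+).$$

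Let $k_*$ be the least $k\ge A_+$ with $L_+(k)\ge L_-(k)$, and put $t_*=L_+(k_*)$. Then $k_*/N\to x_*$ and $1\le L_+(k_*)/L_-(k_*)\le C$. By monotonicity, $\Lambda(k)\ge ct_*$ for all $k\ge A_+$.

*Step 2: averaging.* Let $p(k)=\mathbb P(K=k)$. By stationarity, the total rate of jumps into and out of level $k$ is at most $2(1+U)Np(k)/\tau$. Apply stationarity to $1_{\{K=k\}}\chi$, where $\chi$ is the function of Lemma 2 for the observable $A/N$. This gives, uniformly in $k$,

$$\big|\mathbb E[A/N\mid K=k]-\pi_k(A/N)\big|\le CN\kappa/\tau\to0.\tag{18}$$

Apply it also to $1_{\{K=k\}}w$, with $w$ from Lemma 4. It shows that neuronal updates start up states at level $k\ge A_+$ at the rate

$$p(k)\big(1/\Lambda(k)+O(e^{o(N)}/\tau)\big).\tag{19}$$

No up state starts at a lower level. Switches caused by synaptic jumps have total rate $O(N/\tau)$. Between synaptic jumps the two kinds of switch alternate. So (19) also gives the onset rates of down states, up to a total error $O(N/\tau)$.

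*Step 3: the law of the resources.* Balancing the flux between neighbouring levels gives

$$\frac{p(k)}{p(k-1)}=\frac{N-k+1}{U\,\mathbb E[A\mid K=k]}.\tag{20}$$

Pass to any subsequence along which $L_+(k_*)/L_-(k_*)$ converges. For $k=k_*+h$ with $h$ fixed, (18) shows that (20) tends to

$$\frac{r_0}{\pi_+(h)r_++\pi_-(h)r_-},\qquad\text{where }\ \frac{\pi_+(h)}{\pi_-(h)}\asymp e^{(v_++v_-)h}.$$

Here $\pi_\pm(h)$ are the limiting phase fractions. As $h\to\pm\infty$, this ratio approaches $r_0/r_\pm$ exponentially fast.

Fix a large $h_0$. By (18) and the monotonicity of the frozen mean of $A$, the ratio (20) is at most $1-c$ for all $k\ge k_*+h_0$. It is at least $1+c$ for all $k\le k_*-h_0$. Thus $K-k_*$ is tight, and its limit law has weights comparable to $(r_0/r_\pm)^h$ for $\pm h\ge0$.

Since $\Lambda\ge ct_*$ and $t_*e^{o(N)}/\tau\to0$, (19) shows that the value of $h$ at the onset of either phase converges in law. The limiting weights satisfy

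$$\varrho(h)\asymp e^{-(1+\alpha_\pm)v_\pm|h|}\qquad(\pm h\ge0),$$

with constants independent of the subsequence.

*Step 4: durations.* The probability of a synaptic jump within time $st_*$ tends to zero. The frozen duration divided by $L_\pm$ converges to a standard exponential variable. Indeed, Dynkin's formula for $\varphi=m_+/L_+$ gives

$$1=E\int_0^{T/L_+}e^{-\lambda s}(1+\lambda\varphi)\,ds,$$

and (4) and (5) allow us to replace $\varphi$ by $1$ in the limit. Down states are treated in the same way.

Along the subsequence, $\mathbb P(T_\pm>st_*)$ therefore converges to

$$\sum_h\varrho(h)\exp\big(-b_\pm s\,e^{\mp v_\pm h}\big),\qquad b_+=1,\quad 1\le b_-\le C.$$

For $s\ge1$, this sum is comparable to its term with $\pm h=\lceil v_\pm^{-1}\log s\rceil$, and hence to $s^{-1-\alpha_\pm}$. Every subsequence has a further subsequence of this kind, so the theorem follows. ∎

For instance, $r_-=0.01$ and $r_0=1/2$ give $2+\alpha_+\approx2.17$ and $2+\alpha_-\approx7.73$. The up states are then heavy-tailed, while the tail of the down states is very steep. This happens although the two wells are symmetric at $x_*$.

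## Discussion

In the regime studied here, the feedback of activity on the synapses sets the exponent. On either side of the coexistence point, the favoured state pushes the resources back at a nearly constant speed. For $n>0$ their distribution therefore has exponential tails. The network thus generates the barrier distribution that the trap model [5] takes as given. The barriers stay positive at $x_*$ and condition (8) is open, so these power laws are not by themselves evidence of criticality. This agrees with a conclusion reached for avalanches in [19].

Three kinds of behaviour reported in [1] are a steep power law with a noise-dependent exponent, the exponent $3/2$, and an exponential tail. All three occur in the single function (13), whose shape depends on the network only through $\alpha$. In the notation of [1], the excess $\gamma-2$ in (11) is proportional to $\delta^2\tau_r/D^2$ when the network and $U$ are held fixed. Since $\alpha$ depends on the observation scale through $\varepsilon\log t$, a log–log plot may bend slowly over many decades.

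The results have definite limits. They are asymptotic, and they need recovery times exponentially longer than the switching time. In Theorem 3 this means exponentially large in $N$, so that theorem establishes a mechanism and is not a quantitative model of a large cortical network. The $3/2$ behaviour is proved for the tail of the limit law, with $\varepsilon\to0$ taken first. The exponents above $3/2$ in [1] were simulated in a monostable regime, which our theorems do not cover. That regime, and networks with several independent synaptic variables, remain to be analysed.
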